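\documentclass[11pt]{article}
\usepackage[letterpaper, margin=1in]{geometry}
\usepackage{amsfonts,amsmath,amsthm}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}

\newtheorem{defn}{Definition}
\newtheorem{fact}{Fact}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}

\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\View}{View}
\DeclareMathOperator{\Br}{Br}
\newcommand{\E}{\mathop{\mathbf{E}}}
\newcommand{\eps}{\varepsilon}

\title{Indistinguishability via Mirroring: Tight Quantum and Non-Signaling Bounds for Maximal Matching in Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Khoury and Schild [FOCS'25] proved that classical randomized LOCAL algorithms need $\Omega(\min\{\log\Delta,\sqrt{\log n}\})$ rounds to find a Maximal Matching (MM) in $n$-node trees of maximum degree at most $\Delta$. Their proof uses round elimination, which does not carry over to quantum networks in general. For quantum algorithms with bounded error, the known lower bound in trees is the weaker $\Omega(\min\{\log\Delta/\log\log\Delta,\sqrt{\log n/\log\log n}\})$ of Kuhn, Moscibroda, and Wattenhofer.

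We prove the $\Omega(\min\{\log\Delta,\sqrt{\log n}\})$ bound in the \emph{non-signaling} model, which contains quantum-LOCAL with arbitrary input-independent shared entanglement. This settles the quantum and non-signaling complexity of MM in trees at $\Theta(\sqrt{\log n})$. We also lower the bound on the success probability of faster algorithms in trees from $\Delta^{-1/1000}$ to $e^{-\sqrt n}$. In our hard trees the non-leaf degrees are nearly equal, whereas in those of Khoury and Schild they are exactly equal.

In bipartite graphs, we prove the same lower bound for the easier problem of $2$-approximate minimum vertex cover, where the $\Omega(\log\Delta)$ term is new even for classical algorithms. For $1/\Delta\le\eps\le1/2$ and $\Delta\le2^{\sqrt{\log n}}$, we match a known algorithm and show that $(2+\eps)$-approximation takes
$\Theta\bigl(\log\Delta/\log(2+\frac{\log\Delta}{\log(1/\eps)})\bigr)$ rounds.

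The proofs rest on a short construction, which we call \emph{mirroring}. It yields a bipartite multigraph with sides of different sizes, and with size and degree $2^{O(t)}$, in which every vertex has a neighbor with the same depth-$t$ view.
\end{abstract}

\newpage
\section{Introduction}

In the LOCAL model, the $n$ nodes of a graph exchange messages of unbounded size in synchronous rounds, and the cost of an algorithm is its number of rounds. Maximal Matching (MM) is one of the basic problems of this model. It can be solved with high probability in $O(\log n)$ rounds~\cite{Luby86,ABI86}. Barenboim, Elkin, Pettie, and Schneider~\cite{BEPS16} gave algorithms that take $O(\log\Delta+\poly(\log\log n))$ rounds in graphs of maximum degree $\Delta$, and $O(\sqrt{\log n})$ rounds in trees.

Kuhn, Moscibroda, and Wattenhofer (KMW)~\cite{KMW16} proved a lower bound of
\[
\Omega\left(\min\left\{\frac{\log\Delta}{\log\log\Delta},\sqrt{\frac{\log n}{\log\log n}}\right\}\right)
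\]
for MM and for constant-approximate minimum vertex cover (MVC). For the latter problem, the dependence on $\Delta$ is optimal~\cite{BCS17}. For MM it is not. Khoury and Schild~\cite{KS25} removed both doubly logarithmic factors by showing that $\Omega(\log\Delta)$ rounds are needed in $\Delta$-regular graphs and $\Delta$-ary trees whenever $\Delta\le2^{O(\sqrt{\log n})}$. Their technique, round elimination via self-reduction, has since been simplified and extended to maximal $b$-matching~\cite{BCDO25}, and to shared randomness and $2$-colored graphs~\cite{BCDO25,BDO26}. For Maximal Independent Set (MIS) in general graphs, the classical bound has been raised to $\Omega(\log n/\log\log n)$~\cite{KS26}, by an argument that applies to neither MM nor MVC.

These results leave two gaps. The first concerns the model. In quantum-LOCAL, nodes store and send qubits, and a bound proved by round elimination can fail there. Some local problems need $\Omega(\Delta)$ classical rounds but only $O(1)$ quantum rounds~\cite{BBC25}, and quantum algorithms also beat the classical $\Omega(\log^*n)$ bound for $3$-coloring rooted trees of bounded degree~\cite{FLS26}. The usual way to exclude a quantum speedup is to prove a lower bound in the \emph{non-signaling} model~\cite{GKM09,AF14,CDG24}. This model only requires that the joint output distribution of any set of nodes be unaffected by changes to the graph far from that set. The KMW bound holds in this model (see~\cite{BCC25}). To our knowledge, nothing stronger was known for MM in trees, even against bounded-error quantum algorithms.

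The second gap concerns the problem. The endpoints of an MM form a $2$-approximate MVC, so $2$-approximate MVC is at most as hard as MM. The bound of~\cite{KS25} does not apply to it, as noted in~\cite[Section 1.2]{KS26}. Indeed, in a regular graph, the set of all nodes is already a $2$-approximation.

\paragraph{Our Contribution:} We close the first gap in trees, and the second gap as a function of $\Delta$. Logarithms are in base $2$, and $\Delta_0$ is a sufficiently large absolute constant. Each hard instance is a single graph whose IDs are a uniformly random permutation of $\{1,\dots,n\}$. By averaging, for every algorithm the same bound holds for some fixed IDs.

\begin{thm}\label{thm:main}
Let $\Delta\ge\Delta_0$, $n$, and $r\ge0$ be integers with $r+1\le\frac1{14}\min\{\log\Delta,\log_\Delta n\}$. There is an $n$-node tree, with all non-leaf degrees in $[\Delta-\Delta^{0.93},\Delta]$, on which every $r$-round non-signaling algorithm outputs a maximal matching with probability at most $e^{-\sqrt n}$.
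\end{thm}

Applying the theorem with degree $\min\{\Delta,2^{\lfloor\sqrt{\log n}\rfloor}\}$ gives an $\Omega(\min\{\log\Delta,\sqrt{\log n}\})$ lower bound in trees of maximum degree at most $\Delta$. To state the result for MVC, let
\[
\Lambda(\Delta,\eps):=\frac{\log\Delta}{\log\left(2+\frac{\log\Delta}{\log(1/\eps)}\right)}\quad\text{for }0<\eps\le\tfrac12,
\qquad \Lambda(\Delta,0):=\log\Delta .
\]

\begin{thm}\label{thm:vc}
Let $0\le\eps\le1/2$, and let $\Delta\ge\Delta_0$, $n$, and $r\ge0$ be integers with $r+1\le\frac1{40}\min\{\Lambda(\Delta,\eps),\log_\Delta n\}$. There is an $n$-node bipartite graph of maximum degree at most $\Delta$ on which every $r$-round non-signaling algorithm outputs a $(2+\eps)$-approximate minimum vertex cover with probability at most $e^{-\sqrt n}$.
\end{thm}

A \emph{$b$-matching} is a set of edges with at most $b$ edges at each node. The proof of Theorem~\ref{thm:main} covers it with no extra work.

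\begin{thm}\label{thm:b}
Let $b\ge1$, $\Delta\ge\Delta_0b$, $n$, and $r\ge0$ be integers with $r+1\le\frac1{14}\min\{\log(\Delta/b),\log_\Delta n\}$. There is an $n$-node tree of maximum degree at most $\Delta$ on which every $r$-round non-signaling algorithm outputs a maximal $b$-matching with probability at most $e^{-\sqrt n}$.
\end{thm}

\paragraph{Implications:}
\begin{enumerate}
\renewcommand{\labelenumi}{(I\arabic{enumi})}
\item The complexity of MM in trees is $\Theta(\sqrt{\log n})$ in quantum-LOCAL and in the non-signaling model. The $O(\log\Delta+\poly(\log\log n))$ algorithm of~\cite{BEPS16} is optimal in both models when $\poly(\log\log n)\le\log\Delta\le\sqrt{\log n}$.

\item For $2$-approximate MVC and $\Delta\le2^{\sqrt{\log n}}$, the lower bound rises from $\Omega(\log\Delta/\log\log\Delta)$ to $\Omega(\log\Delta)$. To our knowledge, this is new even for classical randomized algorithms. It is tight in the range of (I1).

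\item For $1/\Delta\le\eps\le1/2$ and $\Delta\le2^{\sqrt{\log n}}$, the complexity of $(2+\eps)$-approximate MVC is $\Theta(\Lambda(\Delta,\eps))$ in every model from deterministic LOCAL to non-signaling. The upper bound is due to Ben-Basat, Even, Kawarabayashi, and Schwartzman~\cite{BEKS19}.\footnote{By~\cite[Theorem 4.8]{BEKS19}, for every $\alpha\ge2$ their deterministic algorithm takes $O(\log_\alpha\Delta+\alpha\log(2/\eps))$ rounds. Put $z:=\log\Delta/\log(1/\eps)\ge1$ and $\alpha:=2+\sqrt z$. The first term is $O(\Lambda)$, and the second is $O(\log\Delta/\sqrt z)=O(\Lambda)$.}

\item In trees, the theorem of~\cite{KS25} bounds the success probability by $\Delta^{-1/1000}$ and has leading constant $10^{-10}$. Theorem~\ref{thm:main} has $e^{-\sqrt n}$ and $1/14$, for $\Delta\ge\Delta_0$.

\item For maximal $b$-matching, the classical bound of~\cite{BCDO25} is $\Omega(\min\{\log_{1+b}\Delta,\log_\Delta n\})$. Theorem~\ref{thm:b} replaces the first term by $\log(\Delta/b)$. At $b=\sqrt\Delta$, this term grows from a constant to $\Omega(\log\Delta)$.
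\end{enumerate}

\paragraph{Scope:} Our hard trees are nearly $\Delta$-ary but not exactly so, and the nodes are not given a $2$-coloring. Thus Theorem~\ref{thm:main} does not imply the classical results for exactly regular or $2$-colored instances~\cite{KS25,BDO26}, and we do not know whether these extend to quantum algorithms. We also do not raise the order of the classical bound for MM, which is already optimal in trees as a function of $n$.

\paragraph{Roadmap:} Section~\ref{sec:overview} explains the ideas and their origins, and Section~\ref{sec:prelims} sets up the definitions. Section~\ref{sec:proofs} derives the three theorems from two lemmas. These lemmas are proved in Sections~\ref{sec:mirroring} and~\ref{sec:survival}.

\section{Technical Overview}\label{sec:overview}

\paragraph{Prior Techniques in a Nutshell:} The KMW argument~\cite{KMW16,CL21} builds a very unbalanced bipartite graph in which the nodes of a large class have neighbors with the same view. Such a node must join a vertex cover with probability about $1/2$ or more, while the optimum is far smaller. Any argument of this strength also rules out large constant approximations, so by~\cite{BCS17} it cannot go beyond $\log\Delta/\log\log\Delta$.

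Khoury and Schild~\cite{KS25} compare two estimates of the \emph{vertex survival probability}, that is, the probability that a node stays unmatched. In a regular graph with no large independent set, maximality forces it to be $\Delta^{-\Omega(1)}$. Round elimination shows that after $r$ rounds it is still $2^{-O(r)}$. The second step fixes the random bits in a ball and resamples those outside it. A non-signaling algorithm has no such bits.

\paragraph{Our Technique:} We keep the comparison from~\cite{KS25}, but obtain the $2^{-O(r)}$ estimate by counting. If the sides of a bipartite graph differ in size by a $\rho$ fraction of the vertices, then every matching misses at least a $\rho$ fraction of the vertices. We call $\rho$ the \emph{imbalance}.

For the opposite estimate, call a neighbor of a node a \emph{mirror neighbor} if the two have the same view. Suppose that \emph{every} node has $d$ mirror neighbors. Then every node is the center of a $d$-regular subtree of nodes that all look alike. The survivors form an independent set in this subtree, and a second-moment argument shows that their density is $O(d^{-1/4})$. Hence we need a graph with $\rho\gg d^{-1/4}$. For $d=\Delta^{\Omega(1)}$, a polynomially small imbalance is enough, and this is what allows us to pass the KMW bound.

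\subsection{Mirroring}

\paragraph{Warmup: One step.} Take a path on three vertices, and replace each edge by $2d$ parallel edges. The degrees are $2d,4d,2d$, so no vertex has a neighbor of its own degree. Now take three copies of this multigraph, and exchange the two sides in the third copy. Delete half of each bundle of edges in the first two copies, and all edges in the third. Then restore the degrees by joining each vertex of the first two copies to its counterpart in the third. The result is bipartite, with sides of sizes $5$ and $4$, and every vertex has at least $d$ edges to vertices of its own degree.

\paragraph{The general step.} Suppose that every vertex has edges to vertices with the same depth-$j$ view. We perform the same operation on these edges only. Each vertex trades neighbors that have its own depth-$j$ view for copies of itself, so no depth-$(j+1)$ view changes. The new edges therefore join vertices with the same depth-$(j+1)$ view.

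One step triples the number of vertices, preserves the difference between the sides, and at worst halves the number of usable edges at a vertex. After $t$ steps we have $\rho\approx3^{-t}$ and $d\approx\Delta/2^t$. Thus $\rho\gg d^{-1/4}$ holds until $t=\Theta(\log\Delta)$. With $s+1$ copies in place of three, we get $\rho\approx(\frac{s-1}{s+1})^t$ and $d\approx\Delta/s^t$, which is the trade-off in Theorem~\ref{thm:vc}.

\subsection{Relation to Earlier Ideas}

Mirroring is inspired by the unfold-and-mix argument of G\"o\"os, Hirvonen, and Suomela~\cite{GHS17} (see also~\cite{HS12}). They cross edges between copies of graphs to gain one round of indistinguishability at a time, adaptively against a deterministic algorithm for maximal fractional matching. Our construction does not depend on the algorithm, acts at all vertices at once, and loses only a constant factor of imbalance per step.

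The other ingredients adapt known ideas. Expected outputs are read as a fractional solution in~\cite{KMW16,BCC25}. Failure probabilities in the non-signaling model are amplified over many gadgets in~\cite{CDG24}. High-girth lifts are used in~\cite{KMW16,CL21}. Our second-moment argument is a finite version of Hoffman's eigenvalue bound for independent sets, with the eigenvalue estimated through return probabilities as in~\cite{Kesten59}. Related correlation bounds for classical local algorithms appear in~\cite{BSV15}.

\section{Preliminaries}\label{sec:prelims}

Input graphs are simple, and we call their vertices \emph{nodes}. Multigraphs serve only as blueprints for input graphs. Throughout, $r$ is the number of rounds and $t:=r+1$.

\subsection{Algorithms}

The output of a node consists of a set of neighbors that it \emph{selects} and a bit that says whether it \emph{survives}. For MVC, nodes select nothing, and the survivors are the nodes outside the cover. For $b$-matching, a node selects at most $b$ neighbors,\footnote{This is without loss of generality: a node that would select more than $b$ neighbors can select none.} and it survives if it selects fewer than $b$. An edge is \emph{violated} if exactly one endpoint selects the other, or if neither selects the other and both survive. The output is a maximal $b$-matching exactly when no edge is violated. MM is the case $b=1$.

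For a set $S$ of nodes of $G$, let $\View(G,S)$ be the subgraph formed by $S$ and all edges that have an endpoint within distance $t-1$ of $S$. Its nodes are those within distance $t$ of $S$. The view of a union of sets is the union of their views.

\begin{defn}[Non-Signaling Algorithms]\label{def:ns}
Let $\mathcal G$ be a family of graphs on the set of IDs $\{1,\dots,n\}$ that is closed under permuting the IDs. An \emph{$r$-round non-signaling algorithm} assigns to each $G\in\mathcal G$ a joint distribution of the outputs of all nodes, subject to one condition. Whenever $\View(G,S)=\View(G',S)$, the outputs on $S$ have the same joint distribution in $G$ and in $G'$.
\end{defn}

If ports are numbered in order of neighbor IDs, then $\View(G,S)$ determines the IDs, degrees, and ports of all nodes within distance $r$ of $S$. Hence every $r$-round classical or quantum LOCAL algorithm satisfies Definition~\ref{def:ns}, even with input-independent shared randomness or entanglement~\cite{GKM09,AF14}. The algorithm may depend arbitrarily on $n$, $\Delta$, $b$, and $\eps$. In our proofs, $\mathcal G$ only needs to contain the relabelings of the hard instance. In particular, an algorithm for trees need not be defined on any graph with a cycle.

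\subsection{Distributions}

A \emph{similarity} from a node set $A$ to a node set $A'$ is an isomorphism between their views that maps $A$ onto $A'$. It need not preserve IDs. Since views contain all neighbors, a similarity maps outputs on $A$ to outputs on $A'$.

\begin{defn}[Homogeneous Outputs]
A random output on a node set $S$ is \emph{homogeneous} if, for all $A,A'\subseteq S$, every similarity from $A$ to $A'$ maps the distribution of the output on $A$ to that of the output on $A'$.
\end{defn}

\begin{prop}\label{prop:homog}
Run an $r$-round non-signaling algorithm on a graph $G$ with uniformly random IDs. Let $S_0$ and $S$ be node sets whose views share no node, where $S_0$ may be empty. Conditioned on any output on $S_0$ that has positive probability, the output on $S$ is homogeneous.
\end{prop}

\begin{proof}
Take a similarity from $A\subseteq S$ to $A'\subseteq S$. Extend it by the identity on $\View(G,S_0)$, and then arbitrarily to a permutation $\pi$ of the nodes of $G$. Let $\iota$ be an assignment of IDs. Written in terms of IDs, the set $S_0\cup A$ and its view under $\iota\circ\pi$ equal the set $S_0\cup A'$ and its view under $\iota$. By Definition~\ref{def:ns}, $\pi$ maps the output distribution on $S_0\cup A$ under $\iota\circ\pi$ to the output distribution on $S_0\cup A'$ under $\iota$.

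If $\iota$ is uniform, so is $\iota\circ\pi$. Thus, with random IDs, $\pi$ maps the output distribution on $S_0\cup A$ to that on $S_0\cup A'$. Since $\pi$ fixes $S_0$ and its neighbors, this remains true after conditioning on the output on $S_0$.
\end{proof}

\subsection{Multigraphs and Their Unfoldings}

Let $H$ be a finite bipartite multigraph. We write $m(x,y)$ for the number of edges between $x$ and $y$, and $m(x,C):=\sum_{y\in C}m(x,y)$. Define equivalence relations $\equiv_j$ on $V(H)$ by color refinement. All vertices are equivalent under $\equiv_0$, and
\[
x\equiv_{j+1}y\quad\Longleftrightarrow\quad m(x,C)=m(y,C)\ \text{ for every class $C$ of $\equiv_j$}.
\]
By induction, $\equiv_{j+1}$ refines $\equiv_j$. These relations ignore the side to which a vertex belongs.

\begin{defn}[Mirrored Multigraphs and Imbalance]
$H$ is \emph{$(k,d)$-mirrored} if every vertex $x$ has at least $d$ edges to vertices $y$ with $y\equiv_kx$. If $H$ has sides $L$ and $R$, its \emph{imbalance} is $\rho:=(|L|-|R|)/(|L|+|R|)$.
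\end{defn}

A $(k,d)$-mirrored multigraph is also $(j,d)$-mirrored for every $j\le k$.

For $x\in V(H)$, the \emph{unfolding} $T_x$ is the rooted tree whose nodes have \emph{types} in $V(H)$, such that the root has type $x$ and each node of type $y$ has exactly $m(y,z)$ neighbors of type $z$. This is the universal cover, as in~\cite{Angluin80}. For nodes of unfoldings, $u\equiv_jv$ refers to their types. A \emph{mirror neighbor} of $u$ is a neighbor $v$ with $v\equiv_tu$. We need the standard link between color refinement and views in the following form.

\begin{prop}\label{prop:paths}
Let $u_0,\dots,u_k$ and $u'_0,\dots,u'_k$ be paths in unfoldings of $H$, with $k\ge0$ and $u_i\equiv_tu'_i$ for all $i$. There is a similarity from $\{u_0,u_k\}$ to $\{u'_0,u'_k\}$ that maps $u_0$ to $u'_0$ and $u_k$ to $u'_k$.
\end{prop}

\begin{proof}
For adjacent nodes $u,v$, let $\Br_j(u,v)$ be the tree rooted at $v$ that consists of the nodes on $v$'s side of the edge within distance $j$ of $v$. We claim that $u\equiv_ju'$ and $v\equiv_jv'$ imply $\Br_j(u,v)\cong\Br_j(u',v')$. This is trivial for $j=0$. For $j\ge1$, the nodes $v$ and $v'$ have equally many neighbors in each class of $\equiv_{j-1}$, and $u\equiv_{j-1}u'$. Their other neighbors can therefore be put into pairs $w\equiv_{j-1}w'$. By induction $\Br_{j-1}(v,w)\cong\Br_{j-1}(v',w')$ for each pair, which proves the claim.

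In the same way, the neighbors of $u_i$ and $u'_i$ outside the two paths can be put into pairs $w\equiv_{t-1}w'$, and the claim gives $\Br_{t-1}(u_i,w)\cong\Br_{t-1}(u'_i,w')$. Together, these maps form an isomorphism between the views of the two paths that sends each $u_i$ to $u'_i$. It preserves distances, so it restricts to the views of the endpoints.
\end{proof}

\subsection{Other Results: Regular Graphs of High Girth}

The following fact is used only for Theorem~\ref{thm:vc}.

\begin{fact}[Erd\H{o}s and Sachs~\cite{ES63}]\label{fact:girth}
For all integers $\Delta,g\ge3$, there is a $\Delta$-regular graph with girth at least $g$ and at most $4\Delta^{g-1}$ nodes.
\end{fact}

\section{Proofs of Theorems~\ref{thm:main}, \ref{thm:vc}, and~\ref{thm:b}}\label{sec:proofs}

Our main technical result is the following construction, which we prove in Section~\ref{sec:mirroring}.

\begin{lem}[Mirroring]\label{lem:mirror}
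For all integers $a>a'\ge1$, $s\ge2$, $k\ge0$, and $d\ge1$, there is a $(k,d)$-mirrored bipartite multigraph with the following properties:
\begin{enumerate}
\item (Size) It has $(a+a')(s+1)^k$ vertices.
\item (Degrees) Every degree is $as^kd$ or $a's^kd$.
\item (Imbalance) Its imbalance is $\frac{a-a'}{a+a'}\left(\frac{s-1}{s+1}\right)^k$.
\end{enumerate}
\end{lem}

Call $H$ \emph{admissible} if it is $(t,d)$-mirrored with $d\ge2$, has maximum degree at most $\Delta$, and has at most $\Delta/2$ vertices. We test algorithms on finite pieces of its unfoldings.

\begin{defn}[Test Forest]
Let $H$ be admissible, and let $\ell$ be the power of two with $2t\le\ell<4t$. The \emph{test forest} $F$ consists of two copies of $T_x$, truncated at depth $\ell+t$, for each $x\in V(H)$. Its \emph{core} $S$ is the set of nodes of depth at most $\ell$.
\end{defn}

The forest $F$ has at most $\Delta$ components. Each has at most $\Delta^{\ell+t+1}\le\Delta^{5t}$ nodes, so $F$ has at most $\Delta^{6t}$ nodes. All degrees of $H$ are at least $2$, so the leaves of $F$ are the nodes of depth $\ell+t$. They are at distance $t$ from $S$. Consequently, core nodes have the same views in $F$ as in the unfoldings, and attaching new edges at leaves does not change these views.

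Our second lemma bounds the vertex survival probability. We prove it in Section~\ref{sec:survival}.

\begin{lem}[Vertex Survival Probability]\label{lem:survival}
Consider a homogeneous output on the core of the test forest of an admissible $H$. Let $o$ be the root of a component. Let $p$ be the probability that $o$ survives, and let $\kappa$ be the probability that both $o$ and a given mirror neighbor of $o$ survive. Then
\[
p\le3d^{-1/4}+\sqrt\kappa .
\]
\end{lem}

By Proposition~\ref{prop:paths}, $\kappa$ does not depend on the choice of the mirror neighbor. We write $p_x$ for the survival probability of the two roots of type $x$.

\subsection{A Lower Bound for MM in Trees}

We first show that a violation in one test forest is not too unlikely.

\begin{prop}\label{prop:local}
Let $H$ be admissible, with imbalance $\rho\ge8(b/d)^{1/4}$. For every homogeneous $b$-matching output on the core $S$, some edge inside $S$ is violated with probability at least $\rho^2/16$.
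\end{prop}

\begin{proof}
Let $\phi$ be this probability, and let $o$ be a root of type $x$. It selects at most $b$ neighbors and has at least $d$ mirror neighbors. By Proposition~\ref{prop:paths} and homogeneity, it selects each of them with the same probability, which is therefore at most $b/d$. If $o$ and a neighbor both survive, then either $o$ selects that neighbor or their edge is violated. Hence $\kappa\le b/d+\phi$. Since $b/d\le1$, Lemma~\ref{lem:survival} gives
\begin{equation}\label{eq:px}
p_x\le3d^{-1/4}+\sqrt{b/d}+\sqrt\phi\le4(b/d)^{1/4}+\sqrt\phi\le\rho/2+\sqrt\phi .
\end{equation}

Let $q(x,y)$ be the probability that two adjacent core nodes of types $x$ and $y$ select each other. By Proposition~\ref{prop:paths} and homogeneity, it depends only on the types, and $q(x,y)=q(y,x)$. The expected number of mutually selected edges at a root of type $x$ is
\[
\mu_x:=\sum_ym(x,y)q(x,y).
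\]
A root has at most $b$ such edges. It has exactly $b$ if it does not survive and no edge inside $S$ is violated. Therefore $b(1-p_x-\phi)\le\mu_x\le b$.

Every edge of $H$ has one endpoint in each side, so $\sum_{x\in L}\mu_x=\sum_{y\in R}\mu_y$. Using~\eqref{eq:px} and $\phi\le\sqrt\phi$, we get
\[
|L|\left(1-\rho/2-2\sqrt\phi\right)\le|R|=\frac{1-\rho}{1+\rho}\,|L|\le(1-\rho)|L| .
\]
Thus $\sqrt\phi\ge\rho/4$.
\end{proof}

Next, we place many test forests in one tree.

\begin{prop}\label{prop:global}
Let $H$ be as in Proposition~\ref{prop:local}, and let $n\ge\Delta^{14t}$. There is an $n$-node tree on which every $r$-round non-signaling algorithm outputs a maximal $b$-matching with probability at most $e^{-\sqrt n}$. Every non-leaf degree of this tree is $\Delta-1$, $\Delta$, or a degree of $H$.
\end{prop}

\begin{proof}
The hypothesis gives $1\ge\rho\ge8\Delta^{-1/4}$. Hence $\Delta\ge8^4$ and $\rho^2/16\ge8/\Delta$.

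Take $N:=\lfloor n/(4\Delta^{6t})\rfloor\ge n/(8\Delta^{6t})$ disjoint copies of $F$, and list their components in any order. Join each component to the next by an edge between two leaves, using no leaf twice. Attach $\Delta-2$ new leaves to each leaf used, so that its degree becomes $\Delta$. The resulting tree has at most $N(\Delta^{6t}+2\Delta^2)\le n/2$ nodes. The number of missing nodes is at least $n/2\ge\Delta^2$, so it is a nonnegative integer combination of the coprime numbers $\Delta-2$ and $\Delta-1$. We reach exactly $n$ nodes by repeatedly attaching $\Delta-2$ or $\Delta-1$ new leaves to a current leaf. The degrees are as claimed.

Let $S_1,\dots,S_N$ be the cores of the copies. The view of $S_i$ is the $i$th copy of $F$, so these views are disjoint. By Proposition~\ref{prop:homog}, the output on $S_i$ is homogeneous conditioned on any output on $S_1\cup\dots\cup S_{i-1}$. By Proposition~\ref{prop:local}, some edge inside $S_i$ is then violated with conditional probability at least $8/\Delta$. The probability that no edge is violated is thus at most
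\[
(1-8/\Delta)^N\le\exp(-n/\Delta^{7t})\le\exp(-\sqrt n).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The hypothesis says that $t\le(\log\Delta)/14$ and $n\ge\Delta^{14t}$. Apply Lemma~\ref{lem:mirror} with
\[
k:=\left\lfloor\frac{\log\Delta}{13}\right\rfloor\ge t,\qquad s:=2,\qquad a:=2^k+1,\qquad a':=2^k,\qquad d:=\left\lfloor\frac{\Delta}{a2^k}\right\rfloor\ge\frac{\Delta^{11/13}}4 .
\]
The resulting multigraph $H$ has $(2^{k+1}+1)3^k\le3\cdot6^k\le3\Delta^{0.2}$ vertices, and its imbalance is $\rho=1/|V(H)|$. For $\Delta\ge\Delta_0$,
\[
\rho\ge\Delta^{-0.2}/3\ge12\Delta^{-0.21}\ge8d^{-1/4}.
\]
The degrees of $H$ are at most $a2^kd\le\Delta$ and at least
\[
a'2^kd\ge\Delta-\Delta/a-4^k\ge\Delta-2\Delta^{12/13}-\Delta^{2/13}\ge\Delta-\Delta^{0.93}.
\]
So $H$ is admissible, and Proposition~\ref{prop:global} with $b=1$ gives the theorem.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:b}]
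Let $\beta:=\Delta/b\ge\Delta_0$, so that $2^t\le\beta^{1/14}$ and $n\ge\Delta^{14t}$. Apply Lemma~\ref{lem:mirror} with $k:=t$, $s:=2$, $a:=2$, $a':=1$, and $d:=\lfloor\Delta/2^{t+1}\rfloor\ge b\beta^{13/14}/4$. The resulting multigraph has maximum degree at most $\Delta$ and has $3^{t+1}\le3\beta^{1/8}$ vertices, so it is admissible. Its imbalance is
\[
\rho=3^{-t-1}\ge\beta^{-1/8}/3\ge12\beta^{-13/56}\ge8(b/d)^{1/4}.
\]
Proposition~\ref{prop:global} gives the theorem.
\end{proof}

\subsection{A Lower Bound for MVC in Bipartite Graphs}

For MVC, the imbalance has to appear in the input graph itself. We use a high-girth lift of $H$.

\begin{prop}\label{prop:lift}
Let $H$ be admissible with imbalance $\rho$, and let $\Delta\ge3$. There is a simple bipartite graph $\widehat H$, with maximum degree at most $\Delta$ and at most $4\Delta^{2t+1}$ nodes, such that:
\begin{enumerate}
\item It has a vertex cover that contains a $(1-\rho)/2$ fraction of its nodes.
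\item Each of its nodes has a similarity to the root of some $T_x$.
\end{enumerate}
\end{prop}

\begin{proof}
Let $Z$ be the bipartite double cover of the graph from Fact~\ref{fact:girth} with $g=2t+1$. It is $\Delta$-regular, has girth at least $2t+1$, and has at most $8\Delta^{2t}$ nodes. By K\H{o}nig's theorem, both $H$ and $Z$ have proper edge colorings with colors $1,\dots,\Delta$. Let $\widehat H$ have node set $V(H)\times V(Z)$, and join $(x,z)$ to $(y,z')$ if $zz'$ is an edge of $Z$ whose color appears on an edge between $x$ and $y$.

Each color appears exactly once at $z$, so $(x,z)$ has exactly $m(x,y)$ neighbors with first coordinate $y$. Its neighbors have distinct second coordinates. A cycle of $\widehat H$ therefore projects to a closed non-backtracking walk in $Z$, and so has length at least $2t+1$. It follows that the view of $(x,z)$ is a tree, isomorphic as a rooted tree to the view of the root of $T_x$. Finally, $L\times V(Z)$ and $R\times V(Z)$ form a bipartition, and the second set is the required cover.
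\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:vc}]
\textbf{Parameters:} If $\eps<\Delta^{-1/10}$, we replace $\eps$ by $\Delta^{-1/10}$. This only makes the problem easier. It changes $\Lambda$ from a value of at most $\log\Delta$ to $\log\Delta/\log12\ge(\log\Delta)/4$. We may therefore assume that
\[
\Delta^{-1/10}\le\eps\le1/2,\qquad t\le\Lambda(\Delta,\eps)/10,\qquad n\ge\Delta^{40t}.
\]
Apply Lemma~\ref{lem:mirror} with
\[
s:=\left\lfloor2+\frac{\log\Delta}{\log(1/\eps)}\right\rfloor,\qquad a:=s,\qquad a':=1,\qquad k:=t,\qquad d:=\lfloor\Delta^{4/5}\rfloor .
\]
We have $t\log s\le(\log\Delta)/10$, so $s^{t+1}\le\Delta^{1/5}$. The resulting multigraph $H$ has maximum degree at most $s^{t+1}d\le\Delta$ and has $(s+1)^{t+1}\le\Delta^{2/5}$ vertices, so it is admissible. Its imbalance $\rho=(\frac{s-1}{s+1})^{t+1}$ is at least $\eps$, because
\[
\ln\frac1\rho\le\frac{2(t+1)}{s-1}\le\frac{4t\log(1/\eps)}{\log\Delta}\le0.4\log\frac1\eps\le\ln\frac1\eps .
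\]

\textbf{The graph:} Let $U$ be a disjoint union of copies of $\widehat H$ with $u$ nodes in total, where $\Delta^{7t}\le u\le2\Delta^{7t}$. A \emph{block} is the disjoint union of $U$ and the test forest $F$. The hard graph consists of $N:=\lfloor n/(3\Delta^{7t})\rfloor\ge n/(6\Delta^{7t})$ disjoint blocks, padded to $n$ nodes with isolated nodes.

Since $F$ has at most $u/\Delta$ nodes, this graph has a vertex cover of size at most $Nu\left(\frac{1-\eps}2+\frac1\Delta\right)$. A $(2+\eps)$-approximate cover thus has size at most
\[
Nu\left(1-\frac\eps2+\frac3\Delta\right)\le Nu\left(1-\frac\eps3\right).
\]
Let $X_i$ be the fraction of nodes that survive in the $i$th copy of $U$. Let $\mathcal E_i$ be the event that no two adjacent core nodes survive in the $i$th copy of $F$. If the algorithm succeeds, then all events $\mathcal E_i$ hold and $\sum_iX_i\ge N\eps/3$. Define
\[
\lambda:=\frac{\eps^2}{20000},\qquad Q_i:=\mathbf 1_{\mathcal E_i}\cdot e^{\lambda(X_i-\eps/3)} .
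\]
Then success implies $\prod_iQ_i\ge1$.

\textbf{One block:} Condition on any output on the first $i-1$ blocks. By Proposition~\ref{prop:homog}, the output on block $i$ is homogeneous. Let $\phi$ be the conditional probability that $\mathcal E_i$ fails. We show that $\E[Q_i]\le e^{-\lambda\eps/4}$ under this conditioning.

If $\phi>2\lambda$, then $\E[Q_i]\le(1-2\lambda)e^\lambda\le e^{-\lambda}$. Otherwise, Lemma~\ref{lem:survival} shows that for all $x$,
\[
p_x\le3d^{-1/4}+\eps/100\le\eps/50,
\]
where we used $\eps\ge\Delta^{-1/10}$ and $\Delta\ge\Delta_0$. Each node of $U$ has a similarity to a root of $F$, so homogeneity gives $\E[X_i]\le\eps/50$. Since $e^z\le1+2z$ for $z\in[0,1]$,
\[
\E[Q_i]\le e^{-\lambda\eps/3}(1+\lambda\eps/25)\le e^{-\lambda\eps/4}.
\]

\textbf{All blocks:} We have $\lambda\eps/4=\eps^3/80000\ge6/\Delta$. By Markov's inequality, the success probability is at most
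\[
\E\Bigl[\prod_iQ_i\Bigr]\le e^{-6N/\Delta}\le\exp(-n/\Delta^{8t})\le\exp(-\sqrt n).\qedhere
\]
\end{proof}

\section{Mirroring (Proof of Lemma~\ref{lem:mirror})}\label{sec:mirroring}

We keep track of the edges that the next step may rewire.

\begin{defn}[Reserves]
Let $j\ge0$ and $w\ge1$ be integers. A \emph{$(j,w)$-reserve} in $H$ is a symmetric function $B$ with $0\le B(x,y)\le m(x,y)$ such that:
\begin{enumerate}
\item If $B(x,y)>0$, then $x\equiv_jy$.
\item Every value $B(x,y)$ is an integer multiple of $w$.
\item $B(x):=\sum_yB(x,y)$ is positive for every $x$.
\end{enumerate}
\end{defn}

A multigraph with a $(j,w)$-reserve is $(j,w)$-mirrored. Lemma~\ref{lem:mirror} follows by iterating the next statement.

\begin{lem}[One Mirroring Step]\label{lem:step}
Let $s\ge2$ and $w\ge1$ be integers, and let $H$ be a bipartite multigraph with sides $L,R$ and a $(j,sw)$-reserve. There is a bipartite multigraph $H'$ with sides $L',R'$ and a $(j+1,w)$-reserve that has the same set of degrees as $H$ and satisfies
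\[
|L'|=s|L|+|R|,\qquad|R'|=s|R|+|L| .
\]
\end{lem}

\begin{proof}[Proof of Lemma~\ref{lem:mirror} given Lemma~\ref{lem:step}]
Start with sides of sizes $|L|=a$ and $|R|=a'$, and put $s^kd$ parallel edges between every two vertices on opposite sides. The degrees are $as^kd$ and $a's^kd$. All vertices are equivalent under $\equiv_0$, so $B:=m$ is a $(0,s^kd)$-reserve. Apply Lemma~\ref{lem:step} $k$ times. Each step multiplies $|L|+|R|$ by $s+1$ and $|L|-|R|$ by $s-1$. The final multigraph has a $(k,d)$-reserve.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:step}]
\textbf{Construction:} Let $B$ be the reserve, and let $V(H'):=V(H)\times\{0,1,\dots,s\}$. For $i\ge1$, put $(x,i)$ on the same side as $x$. Put $(x,0)$ on the opposite side. The sides have the stated sizes. For $x,y\in V(H)$ and $1\le i\le s$, define the symmetric multiplicities
\begin{align*}
m'\bigl((x,i),(y,i)\bigr)&:=m(x,y)-B(x,y)/s,\\
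m'\bigl((x,0),(y,0)\bigr)&:=m(x,y)-B(x,y),\\
m'\bigl((x,0),(x,i)\bigr)&:=B(x)/s .
\end{align*}
All other multiplicities are zero. These numbers are nonnegative integers, and every edge joins opposite sides. Let $B'$ consist of the edges in the third line. Its values are multiples of $w$, and every vertex of $H'$ meets such an edge.

\textbf{Edge counts are preserved:} Let $h\le j$, let $C$ be a class of $\equiv_h$ in $H$, and let $C':=C\times\{0,\dots,s\}$. If $B(x,y)>0$, then $x\equiv_jy$ and hence $x\equiv_hy$. Therefore
\[
\sum_{y\in C}B(x,y)=B(x)\cdot\mathbf 1_{x\in C}.
\]
Put $\theta_0:=1$ and $\theta_i:=1/s$ for $i\ge1$. The vertex $(x,i)$ has exactly $\theta_iB(x)$ edges to other copies of $x$. So, for every $0\le i\le s$,
\begin{equation}\label{eq:counts}
m'\bigl((x,i),C'\bigr)=m(x,C)-\theta_i\sum_{y\in C}B(x,y)+\theta_iB(x)\cdot\mathbf 1_{x\in C}=m(x,C).
\end{equation}
The case $h=0$ shows that $(x,i)$ has the same degree as $x$.

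\textbf{One level is gained:} We claim that for all $0\le h\le j+1$,
\[
(x,i)\equiv_h(y,i')\text{ in }H'\quad\Longleftrightarrow\quad x\equiv_hy\text{ in }H .
\]
This is trivial for $h=0$. If it holds for some $h\le j$, then the classes of $\equiv_h$ in $H'$ are exactly the sets $C'$ above, and~\eqref{eq:counts} gives the claim for $h+1$. In particular, $(x,0)\equiv_{j+1}(x,i)$ for all $x$ and $i$. Hence $B'$ is a $(j+1,w)$-reserve.
\end{proof}

\section{Vertex Survival Probability (Proof of Lemma~\ref{lem:survival})}\label{sec:survival}

If nodes survive often but mirror neighbors rarely survive together, then survival has a strong negative correlation across an edge. We show that such a correlation would still be detectable at distances beyond $2t$. This contradicts homogeneity, since two nodes that far apart look like nodes in different components. Distant outputs need not be independent, and we use the second copy of each tree to cancel their common correlation.

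\begin{proof}[Proof of Lemma~\ref{lem:survival}]
Every node of an unfolding has at least $d$ mirror neighbors. We can therefore grow from $o$ a subtree $D$ of depth $\ell$ in which every node $v$ satisfies $v\equiv_to$, and every node of depth less than $\ell$ has degree exactly $d$. It lies in the core. For $v\in D$, let $v'$ be the corresponding node in the other copy of the same unfolding, and let $D'$ be the set of these nodes. Let $I_v$ be the indicator that $v$ survives.

\textbf{Pair probabilities:} By Proposition~\ref{prop:paths} and homogeneity, there is a function $K$ such that, for all $u,v\in D$,
\[
\E[I_uI_v]=\E[I_{u'}I_{v'}]=K(\dist(u,v)),\qquad K(0)=p,\qquad K(1)=\kappa .
\]
Now take two nodes of $D\cup D'$ that are in different components or at distance more than $2t$. Their joint view consists of two disjoint copies of the view of $o$. Hence all such pairs survive together with the same probability, which we call $c$.

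Since $t+1\le\ell$, we can choose a node of depth $t+1$ in each of the $d$ branches of $D$ at $o$. These nodes are at pairwise distance $2t+2$. The average of their indicators has mean $p$ and second moment $p/d+(1-1/d)c$. Therefore
\begin{equation}\label{eq:far}
p^2\le p/d+c .
\end{equation}

\textbf{Centering:} For $v\in D$, let $J_v:=I_v-I_{v'}$. Then
\[
\E[J_uJ_v]=\gamma(\dist(u,v)),\qquad\text{where }\gamma(j):=2(K(j)-c)\text{ for }0\le j\le2\ell .
\]
We have $\gamma(j)=0$ for $j>2t$, and $|\gamma(j)|\le\gamma(0)$ by the Cauchy--Schwarz inequality. We claim that
\begin{equation}\label{eq:corr}
|\gamma(1)|\le2d^{-1/4}\gamma(0).
\end{equation}
This is immediate if $\gamma(0)=0$, so assume that $\gamma(0)>0$.

\textbf{Repeated squaring:} Identify $D$ with the ball of radius $\ell$ around a node $o$ of the infinite $d$-regular tree. Let $W_0=o,W_1,W_2,\dots$ be the simple random walk on that tree. Define
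\[
M_j:=\E\bigl[\gamma(\dist(o,W_j))\bigr]\quad(j\le2\ell),\qquad Y_j:=\sum_{v\in D}\Pr[W_j=v]\,J_v\quad(j\le\ell).
\]
The distance between the endpoints of two independent $j$-step walks from $o$ is distributed as $\dist(o,W_{2j})$. To see this, view the tree as the Cayley graph of the free product of $d$ groups of order two. If $g$ and $g'$ are the two endpoints, then $g^{-1}g'$ is a product of $2j$ independent uniform generators.

It follows that $\E[Y_0Y_j]=M_j$ and $\E[Y_j^2]=M_{2j}$. By the Cauchy--Schwarz inequality, $M_j^2\le M_0M_{2j}$. We apply this for $j=1,2,4,\dots,\ell$. Since $M_0=\gamma(0)$ and $M_1=\gamma(1)$, we obtain
\[
\left(\frac{|\gamma(1)|}{\gamma(0)}\right)^{2\ell}\le\frac{M_{2\ell}}{M_0}\le\Pr\bigl[\dist(o,W_{2\ell})\le2t\bigr].
\]
For the last event to occur, at least $\ell-t\ge\ell/2$ of the $2\ell$ steps must move towards $o$. Given the earlier steps, each step does so with probability at most $1/d$. By a union bound over sets of $\ell/2$ steps, the event has probability at most $2^{2\ell}d^{-\ell/2}$. Taking $2\ell$-th roots proves~\eqref{eq:corr}.

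\textbf{Conclusion:} Inequality~\eqref{eq:corr} gives $c-\kappa\le2d^{-1/4}(p-c)\le2d^{-1/4}p$. Together with~\eqref{eq:far}, this yields
\[
p\left(p-3d^{-1/4}\right)\le\kappa .
\]
If $p>3d^{-1/4}+\sqrt\kappa$, both factors on the left would exceed $\sqrt\kappa$. Hence $p\le3d^{-1/4}+\sqrt\kappa$.
\end{proof}

\end{document}
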